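# Informative Explanations Certify Simplicity: Exact Criteria and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Günther, Szabados, Bhattacharjee, Bordt and von Luxburg call an explanation informative if it rules out some prediction behavior on a random sample. They conjecture that useful local explanations require simple decision functions, and prove a version of this for four explanation algorithms. We replace the case-by-case analysis with general criteria. For binary classifiers, we show that *every* informative explanation certifies that the classifier is simple on part of the data space, and we determine how large a part it lets the recipient predict. For real-valued functions, we find the exact sample size at which an arbitrary linear explanation becomes informative on a linear class. On trees of depth $K$, the smallest such sample size over linear explanations of length $k$ is $2^K-k\,2^{\Theta(d)}$ for large $K$. For SHAP it lies between $2^K-8d$ and $2^K-1$. We also give necessary and sufficient conditions for bounded scores and for overlapping anchors.

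## 1 Introduction

A person who receives an explanation of an automated decision will use it to guess how the model treats other inputs. Günther et al. (2025), cited below as [G], formalize when any such guess is justified. They compare the models that match the prediction with those that also match the explanation. The explanation is informative if the two sets behave differently on a random sample with positive probability.

Their main theorems show that gradients, SHAP, imperfect anchors and weak counterfactuals are uninformative on certain rich classes and informative on certain simple ones. This leaves open whether some other algorithm could do better. It also leaves open whether the negative results say anything about models of finite size. We answer both questions.

> **Informal theorem.** However it is computed, an explanation of a classifier is informative only if it implies that the classifier is simple on a region of positive probability. On a linear class, a linear explanation is informative only if the class was already finite-dimensional on such a region.

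**Measuring information.** We keep the definition of [G] and attach two numbers to it. The *threshold* $N$ is the smallest sample size at which the explanation is informative. For classifiers, the *information mass* $\gamma^*\in[0,1]$ measures the share of the population about which it says something.

**Main results.**

1. **Arbitrary algorithms.** On interpolating classes of classifiers, an explanation is informative if and only if it yields a predictor that covers a positive share of the population and makes boundedly many mistakes. The supremum of the achievable shares is exactly $\gamma^*$ (Theorem 4.1). For every algorithm with bounded output length, the classifiers that receive informative explanations are close to trees of bounded depth on a fixed share of the space (Theorem 4.2). This is an algorithm-independent version of the conjecture in [G].
2. **Linear explanations.** On linear classes we give an exact formula for $N$ (Theorem 5.1). The negative results of [G] for gradients on differentiable functions and polynomials, and for SHAP on trees and additive models, thereby extend to every algorithm that takes finitely many linear measurements.
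3. **Finite models.** The negative results for trees in [G] require unbounded depth. We show that depth $\log_2(n+O(1))$ suffices on samples of size $n$, and that this is sharp (Theorem 5.3).
4. **Bounded scores and anchors.** Here the only source of information is saturation: the explanation must force an extreme score, or a label, on a whole region (Theorems 6.1 and 6.2). This settles the case of overlapping anchors, which [G, Theorem 10.1] excludes.

**Consequences.** Changing the attribution formula cannot remove the obstruction found in [G]. Bounding the depth of a tree removes it only on samples with almost as many points as the tree may have leaves.

## 2 Related work

The framework and the conjecture are due to [G], who also ask how to quantify and extract the information in an explanation. Günther et al. (2026) make particular explanations informative by adding regions of stability. Theorem 4.2 can be read as a converse: every informative explanation of a classifier implies that approximately stable regions exist. Bilodeau et al. (2024) prove impossibility results for complete and linear attributions in a hypothesis-testing model. Bressan et al. (2024) and Rao (2025) study approximation by simple models, which is a different notion.

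Section 4 builds on learning theory. Almost sure shattering underlies the work of Talagrand (1987) on Glivenko–Cantelli classes and the nonfalsifiability theorems in Vapnik (1998). Adams and Nobel (2012) approximate VC classes uniformly by finite partitions, and Theorem 4.2(1) is in the same spirit.

Prediction from shattering probabilities is due to Hanneke (2012) and Goel et al. (2023). Blanchard et al. (2026) use weighted shattering potentials to obtain optimal mistake bounds for classes of finite VC dimension. Our proof of Theorem 4.1(1) uses a potential of this kind, and we claim no novelty for that device. In our setting the VC dimension may be infinite, and only one shattering probability is known to be below one. The contribution is the exact coverage attainable under this hypothesis, together with the converse.

Theorem 5.1 is related to almost sure unisolvence of random interpolation points (Dell'Accio et al., 2023), but needs no analyticity. Lemma D.1 is the classical construction of alphabetic codes (compare Gilbert and Moore, 1959).

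## 3 Notation and setup

### 3.1 General setup

The input space $\mathcal X\subseteq\mathbb R^d$ has a boundary of Lebesgue measure zero, and $P$ has a positive density on it. Coordinates are written $x^{(j)}$.

Trees are defined on $\mathbb R^d$ and split into a left part $x^{(j)}<t$ and a right part $x^{(j)}\ge t$. We write $\mathcal T_K$ for real-valued trees of depth at most $K$, and $\mathcal T_\infty$ for all finite trees. A generalized additive model (GAM) is a sum of univariate trees. A *classifier* takes values in $\{-1,1\}$. The label of a score is $+1$ if the score is nonnegative and $-1$ otherwise.

In Sections 5 and 6, all functions are *right-continuous*: $g(x')\to g(x)$ when $x'\to x\in\operatorname{int}\mathcal X$ with $x'\ge x$ coordinatewise. This includes continuous functions and trees.

### 3.2 Informative explanations

Fix a class $\mathcal F$, a function $f\in\mathcal F$, and explained points $T=\{z_1,\dots,z_m\}$ with $m\ge1$. Following [G], let

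$$
\begin{aligned}
\mathcal F_{\rm predict}&=\{g\in\mathcal F: g|_T=f|_T\},\\
\mathcal F_{\rm explain}&=\{g\in\mathcal F_{\rm predict}:\text{the given explanations are valid for }g\}.
\end{aligned}
$$

The explanation is *uninformative at size $n$* if $\mathcal F_{\rm explain}|_S=\mathcal F_{\rm predict}|_S$ for almost every sample $S=(x_1,\dots,x_n)\sim P^n$. Its **threshold** $N$ is the first $n$ at which this fails. It then fails for all larger $n$ as well. We call the explanation *informative* if $N<\infty$ and *uninformative* if $N=\infty$.

### 3.3 Explanation algorithms

**Linear explanations.** A linear explanation of length $k$ reports $Lf$, where $L:\operatorname{span}\mathcal F\to\mathbb R^k$ is linear. The map may depend on $T$ and $P$, and need not be continuous. Examples are gradients, Hessians, integrated gradients, SmoothGrad, least-squares LIME, SHAP and Shapley interactions.

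Lower bounds on $N$ extend to any algorithm that adaptively takes at most $k$ linear measurements and processes them arbitrarily. Indeed, fix its random seed and let $L$ list the measurements it takes on $f$. Every $g\in\mathcal F_{\rm predict}$ with $Lg=Lf$ produces the same run. This covers sampled anchors and counterfactuals found by black-box or gradient search.

**SHAP.** Interventional SHAP (Lundberg and Lee, 2017) reports the Shapley values $\Phi^f(z)\in\mathbb R^d$ of the game $v(J)=\mathbb E f(z^{(J)},X^{(\bar J)})$. They satisfy

$$\textstyle\sum_j\Phi_j^f(z)=f(z)-\mathbb Ef(X).\tag{1}$$

**Anchors.** An anchor at $z$ (Ribeiro et al., 2018) reports a box $R\ni z$ of positive probability and its precision. The precision is the conditional probability, given $R$, of having the same label as $z$. The anchor is *perfect* if its precision is one.

## 4 Arbitrary explanations

In this section, $\mathcal F$ is a class of measurable classifiers and the explanation has any form. For both $\mathcal F_{\rm predict}$ and $\mathcal F_{\rm explain}$, we assume that the set of samples on which the class realizes a given labeling is Lebesgue measurable, as are all its sections. This is automatic for countable classes and for all classes of trees (Lemma A.1).

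Define

$$\delta_n=P^n\big(\mathcal F_{\rm explain}|_S\ne\mathcal F_{\rm predict}|_S\big),\qquad \gamma^*=\sup_{n\ge1}\Big(1-(1-\delta_n)^{1/n}\Big).$$

The explanation is informative exactly when its **information mass** $\gamma^*$ is positive.

### 4.1 First examples

On tree classifiers, a perfect anchor of probability $p$ has $\delta_n=1-(1-p)^n$. Hence $\gamma^*=p$.

Now cut the space along one feature into two halves of equal probability. Suppose that the prediction is $+1$ and the explanation says that $f=+1$ throughout at least one half. This determines no further label, yet $\delta_n=1-2^{1-n}$ and $\gamma^*=1/2$. A recipient can use it by trusting one half and switching to the other after a counterexample. We will see that all informative explanations can be used in this way.

### 4.2 Informative explanations are anchors up to finitely many revisions

A **revisable anchor with coverage $\gamma$** maps each finite list of labeled points to a partial classifier $h:\mathcal X\to\{-1,0,1\}$ with $P(h\neq0)\ge\gamma$. We require $h(x)$ to be jointly measurable in $x$ and the listed points.

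Starting from the empty list, a *revision* against $g$ appends a pair $(x,g(x))$ with $h(x)=-g(x)$ for the current $h$. We require a finite $t$ such that no $g\in\mathcal F_{\rm explain}$ admits more than $t$ successive revisions. For $t=0$, this is a perfect anchor whose shape and label pattern are unrestricted.

**Theorem 4.1 (The information mass is the best achievable coverage).**

1. *Let $0<\delta\le\delta_n$, $\delta<1$ and $0<\theta<1$. There is a revisable anchor with coverage $1-(1-\delta)^{1/n}-\theta$ and at most*
$$\frac2\theta\,\ln\frac{n}{1-\delta}$$
*revisions. It depends only on $\mathcal F_{\rm explain}$, $P$ and these parameters.*
2. *Suppose that $\mathcal F_{\rm predict}$ realizes all labelings of almost every finite sample. If a revisable anchor has coverage $\gamma$ and at most $t$ revisions, then $\delta_n\ge\Pr(\mathrm{Bin}(n,\gamma)>t)$ for all $n$. Consequently, $\gamma^*$ is the supremum of the coverages of revisable anchors.*

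**Proof sketch** (full proof in Appendix B.1). We track a weighted sum of the shattering probabilities of the remaining functions, and predict wherever a mistake would reduce it by a fixed factor. Conversely, labeling a sample against the anchor eventually produces a labeling that the explanation excludes. ∎

For classifiers, this answers the question in [G] of how much information an explanation carries and how it can be extracted.

### 4.3 Informative explanations only exist for locally simple classifiers

Let $\mathcal Q_j$ be the finite product grid with thresholds $2^{-j}\mathbb Z\cap[-j,j]$ in each coordinate. A cell of positive probability is *$\varepsilon$-pure* for $g$ if one label has conditional probability greater than $1-\varepsilon$ in it. Let $\operatorname{pure}_{j,\varepsilon}(g)$ be the total probability of these cells. On their union, $g$ agrees with precision at least $1-\varepsilon$ with a tree whose depth depends only on $j$ and $d$.

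**Theorem 4.2 (Every explanation algorithm needs simplicity).**

1. *For every explanation and $\varepsilon>0$, there is $j_0$ such that*
$$\operatorname{pure}_{j,\varepsilon}(g)\ge\gamma^*-\varepsilon\qquad\text{for all }j\ge j_0\text{ and all }g\in\mathcal F_{\rm explain}.$$
2. *Let $m=1$ and fix an algorithm with finitely many possible outputs at each point. For each $\eta\in(0,1]$ there is $p>0$, and then for each $\varepsilon>0$ there is $j$, with the following property. Every $f\in\mathcal F$ that receives informative explanations on a set of probability at least $\eta$ satisfies $\operatorname{pure}_{j,\varepsilon}(f)\ge p$.*
3. *Let $\mathcal F$ be the class of all tree classifiers, $f\in\mathcal F$ and $0<\beta<1/2$. There are trees $f_l\in\mathcal F$ with $P(f_l\ne f)\to\beta$ that defeat every such algorithm: for each $\eta>0$ and all sufficiently large $l$, there is no set of probability $\eta$ on which its explanations of $f_l$ are informative.*

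**Proof sketch** (full proof in Appendix B.2). We approximate the samples that carry a forbidden labeling by products of grid cells. If both labels were frequent in every factor of such a product, the forbidden labeling would occur. For Part 3, we flip $f$ on thin stripes. ∎

The content of the theorem is its uniformity: $p$ and $j$ do not depend on the function, and the trees in Part 3 do not depend on the algorithm.

Some restriction on the output is necessary, since an algorithm could print the entire model. Simplicity on the whole space cannot be concluded either. The one-bit statement that $f=+1$ on a fixed box is informative and allows arbitrary behavior elsewhere.

## 5 Linear explanations

### 5.1 The exact threshold on linear classes

Let $\mathcal F$ be a vector space and $L$ a linear explanation. Then $\mathcal F_{\rm predict}=f+V$ and $\mathcal F_{\rm explain}=f+W$, where

$$V=\{h\in\mathcal F:h|_T=0\},\qquad W=\{h\in V:Lh=0\}.$$

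For measurable $A$, let $\dim_AV$ be the dimension of $V$ after identifying functions that agree almost everywhere on $A$. All infinite dimensions count as $\infty$. We call $\mathcal F$ **nowhere simple** if $\dim_A\mathcal F=\infty$ whenever $P(A)>0$.

**Theorem 5.1 (The threshold is a local dimension).** *For every linear explanation on a linear class, every $f$ and every $T$,*

$$N=1+\min\{\dim_AW:\ A\text{ measurable},\ \dim_AW<\dim_AV\},$$

*where $\min\emptyset=\infty$.*

**Proof sketch** (full proof in Appendix C). On a smallest informative sample, the explanation determines the value at each point from the values at the others. By Fubini's theorem, each point can be moved through a set of positive probability without losing this property. On the union of these sets, $W$ has dimension at most $N-1$. ∎

**Corollary 5.2 (Linear explanations need finite-dimensional regions).**

1. *Some linear explanation is informative on a linear class if and only if $0<\dim_AV<\infty$ for some $A$. On a nowhere simple class, every linear explanation is uninformative for all $f$ and all finite $T$.*
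2. *Every linear class containing all polynomials, all decision stumps or all ReLU neurons is nowhere simple.*
3. *Let $\mathcal F$ consist of the linear combinations of at most $M$ elements of a dictionary whose span is nowhere simple. Every linear explanation of length $k$ has $N>M-m-k$.*
4. *One gradient explanation on the polynomials of degree at most $D\ge1$ has $N=\binom{D+d}{d}-d$.*

Parts 1 and 2 cover differentiable functions, polynomials, trees and GAMs in one argument. Part 3 applies to ReLU networks with one hidden layer of width $M$. It also applies to ensembles of $M$ trees, even if each tree has depth one.

### 5.2 Trees of bounded depth

The proof in [G] that SHAP is informative on $\mathcal T_K$ uses about $2^K+2^{d-1}$ sample points, and no lower bound is given. We show that the leading term is unavoidable for all linear explanations.

**Theorem 5.3 (The sample must almost exhaust the leaves).** *Let $\mathcal F=\mathcal T_K$ with $K\ge1$.*

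1. *For every linear explanation of length $k$, every $f$ and every $T$,*
$$N>2^K-4^d(m+k).$$
2. *Let $d\ge2$, $m=1$, $k\ge1$ and $4^dk\le2^K$. There are a linear explanation of length $k$ and a tree $f$ with $N\le2^K-2^{d-1}k+1$.*
3. *For SHAP at $m$ points, no two of which share a coordinate, every $f$ has $N>2^K-8md$. For $m=1$,*
$$2^K-8d<N\le2^K-1.$$

**Proof sketch** (full proof in Appendix D). By Corollary 5.2, at most $m+k$ grid cells away from the sample suffice to control the predictions on $T$ and the explanation. A balanced tree isolates these cells and uses its remaining leaves for the sample. For SHAP, the controlling cells can be chosen to involve at most two features each. ∎

For example, take ten features and depth twenty. An exact SHAP explanation then excludes no vector of predictions on almost any sample of a million points.

## 6 Bounded scores and anchors

A bound on the scores creates a new source of information. If scores are at most one and their mean is one, then they equal one almost everywhere. We show that all information from linear explanations is of this kind.

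An explanation **saturates** if there are $b\in\{-1,1\}$ and a set of positive probability on which every function in $\mathcal F_{\rm explain}$ equals $b$.

**Theorem 6.1 (With bounded scores, only saturation is informative).**

1. *Let $\mathcal F$ be the class of trees, of continuous functions or of differentiable functions, with values in $[-1,1]$. A linear explanation is informative if and only if it saturates, and then $N=1$. In particular, all linear explanations are uninformative when $|f|<1$ almost everywhere.*
2. *On GAMs with values in $[-1,1]$, all linear explanations are uninformative when $\sup|f|<1$.*
3. *On trees with values in $[-1,1]$, finitely many SHAP explanations are informative if and only if $f\equiv1$ or $f\equiv-1$.*

**Proof sketch** (full proof in Appendix E.1). If some values on a sample cannot be attained, a linear combination of the reported numbers certifies this. Without saturation, such a certificate must react to arbitrarily narrow spikes at a sample point. Only countably many points allow this. ∎

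Part 3 identifies two exceptions to [G, Theorem 6.2(1)] when its trees are restricted to $[-1,1]$, and shows that there are no others.

Next, consider anchors with boxes $R_1,\dots,R_m$ that may overlap. Call the parts of positive probability in the partition they generate *atoms*. The predictions and precisions determine the probability $b_a$ that a point lies in $R_a$ and has label $+1$. Define the polytope

$$\Pi=\Big\{t\in[0,1]^{\rm atoms}:\ \sum_{C\subseteq R_a}P(C)\,t_C=b_a\text{ for all }a\Big\}.$$

**Theorem 6.2 (Anchors are informative exactly when they force a label on an atom).** *On trees with values in $[-1,1]$, the anchors are informative if and only if some coordinate $t_C$ is identically $0$ or identically $1$ on $\Pi$. In that case $N=1$.*

**Proof sketch** (full proof in Appendix E.2). If no coordinate is forced, all atoms can carry both labels at once. Small changes around a sample can then be compensated within each atom. ∎

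It is observed in [G] that overlapping imperfect anchors may combine into a perfect one. By Theorem 6.2, this is their only way of being informative, and two linear programs per atom decide whether it happens.

## 7 Discussion and outlook

**The scope of the results.** The link between informativeness and simplicity holds far beyond the four algorithms studied in [G]. Perfect anchors and strong counterfactuals are informative on rich classes because they certify a simple region themselves. Linear explanations cannot do this on nowhere simple classes. On the bounded classes of Theorem 6.1(1), they do it only through saturation.

**Future research.** The predictor in Theorem 4.1 requires shattering probabilities, and we make no claim about computing them efficiently. The optimal exponential base in Theorem 5.3, which lies between 2 and 4, remains open. So does the exact SHAP threshold within the window of length $8d$.

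**Limitations.** Our results for arbitrary algorithms concern binary labels. Theorem 5.3 concerns trees with unrestricted leaf values. We do not generalize the results of [G] for bounded gradients, noisy linear functions or distributions without a density.

## References

- T. Adams and A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.
- B. Bilodeau, N. Jaques, P. W. Koh and B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. A theory of interpretable approximations. *COLT*, 2024.
- F. Dell'Accio, A. Sommariva and M. Vianello. Random sampling and unisolvent interpolation by almost everywhere analytic functions. arXiv:2303.14074, 2023.
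- E. Gilbert and E. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 1959.
- S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119, 2023.
- [G] E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt and U. von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.
- E. Günther, B. Szabados, K. Meding, G. König, S. Bordt and U. von Luxburg. We need explanation cards to connect explanation algorithms to the real world. arXiv:2606.16786, 2026.
- S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 2012.
- S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- S. Rao. The limits of AI explainability: An algorithmic information theory approach. arXiv:2504.20676, 2025.
- M. T. Ribeiro, S. Singh and C. Guestrin. Anchors: High-precision model-agnostic explanations. *AAAI*, 2018.
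- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- M. Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 1987.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

# Appendix: mathematical details and proofs

## A Lemma about measurability

For measurable $A\subseteq\mathcal X$, let $A^\circ$ be the set of Lebesgue density points of $A$ that lie in $A\cap\operatorname{int}\mathcal X$. By the density theorem, $A\setminus A^\circ$ is null.

**Lemma A.1.**

1. *Suppose that $O\subseteq\mathbb R^q$ contains, with each point $x$, some cube $x+[0,r)^q$. Then $O\setminus\operatorname{int}O$ is null, so $O$ is measurable.*
2. *A right-continuous function is continuous almost everywhere. If it vanishes almost everywhere on $A$, it vanishes on all of $A^\circ$. Hence $\dim_AV=\dim V|_{A^\circ}$.*

*Proof.* If $x\in O\setminus\operatorname{int}O$, then $x+(0,r)^q\subseteq\operatorname{int}O$. So $x$ belongs to the closed set $\mathbb R^q\setminus\operatorname{int}O$ without being one of its density points. Such points form a null set.

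Applying Part 1 to the preimages of open intervals with rational endpoints gives continuity almost everywhere. Finally, if $h(x)\neq0$ at some $x\in A^\circ$, then $h\neq0$ on a cube $x+[0,r)^d$. This cube meets $A$ in positive measure. ∎

For a class of trees, the set of samples on which a given labeling is realized satisfies the hypothesis of Part 1, as do its sections. So does $\{S\in(\operatorname{int}\mathcal X)^n:\dim V|_S\ge r\}$ for a space $V$ of right-continuous functions, because a nonzero minor stays nonzero on a small cube.

## B Proofs about arbitrary explanations

Write $G=\mathcal F_{\rm explain}$. A class *shatters* a tuple if it realizes all its labelings, and shatters the empty tuple if it is nonempty. If $G|_S\neq\mathcal F_{\rm predict}|_S$, then $G$ does not shatter $S$.

### B.1 Proof of Theorem 4.1

**Part 1.** Given a list of labeled points, let $H\subseteq G$ be the functions consistent with it. If $H$ is empty, output $h\equiv1$. Otherwise, for $S\sim P^i$, let $\rho_i(H)$ be the probability that $H$ shatters $S$, and let $\rho_i(H,x)$ be the probability that it shatters $(S,x)$. Put $a=(1-\delta)^{-1/n}$ and

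$$\Psi(H)=\sum_{i=0}^{n-1}a^i\rho_i(H),\qquad\Psi(H,x)=\sum_{i=0}^{n-1}a^i\rho_i(H,x),\qquad\Psi(\emptyset)=0.$$

For nonempty $H$, we have $1\le\Psi(H)\le n/(1-\delta)$ and $0\le\Psi(H,x)\le\Psi(H)$. Since $\rho_n(H)\le\rho_n(G)\le1-\delta=a^{-n}$,

$$\mathbb E\,\Psi(H,X)=\frac{\Psi(H)-1+a^n\rho_n(H)}{a}\le\frac{\Psi(H)}a.$$

Thus $u(x)=1-\Psi(H,x)/\Psi(H)$ lies in $[0,1]$ and has mean at least $1-1/a$. It follows that $P(u\ge\theta)\ge1-1/a-\theta$.

Let $H_\pm=\{g\in H:g(x)=\pm1\}$. If one of these classes shatters $S$, so does $H$. If both do, then $H$ shatters $(S,x)$. Taking expectations and summing gives

$$\Psi(H_+)+\Psi(H_-)\le\Psi(H)+\Psi(H,x)=(2-u(x))\Psi(H).$$

Where $u(x)\ge\theta$, let $h(x)$ be the sign whose class has the larger potential, choosing $+1$ in a tie. Elsewhere let $h(x)=0$. This rule has the stated coverage and is measurable by Fubini's theorem.

A revision against $g\in G$ multiplies $\Psi$ by at most $1-\theta/2$ and keeps $g$ in $H$. After $s$ revisions, we therefore have $1\le e^{-s\theta/2}\,n/(1-\delta)$. This is the claimed bound.

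**Part 2.** Process a random sample in order. If the current $h$ has $h(x_i)\ne0$, give $x_i$ the label $-h(x_i)$ and append it to the list. Otherwise give it the label $+1$ and leave the list unchanged.

Conditionally on the past, each point is appended with probability at least $\gamma$. So the number of appended points stochastically dominates $\mathrm{Bin}(n,\gamma)$. If this number exceeds $t$, no member of $G$ realizes the labeling, while $\mathcal F_{\rm predict}$ almost surely does. This proves the inequality.

Taking $t$ to be an integer, for $n>t$ we obtain

$$1-\delta_n\le(t+1)\,n^t(1-\gamma)^{n-t}.$$

Taking $n$-th roots and letting $n\to\infty$ gives $\gamma^*\ge\gamma$. Conversely, if $\gamma^*>0$, Part 1 with $\delta\uparrow\delta_n$ and $\theta\downarrow0$ gives coverages arbitrarily close to $\gamma^*$. Coverage zero is always attained by $h\equiv0$. ∎

### B.2 Proof of Theorem 4.2

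**Part 1.** Choose $n$ with $(1-\delta_n)^{1/n}\le1-\gamma^*+\varepsilon/2$. The set $\Sigma$ of samples not shattered by $G$ has probability at least $\delta_n$. Partition it into measurable sets $\Sigma_y$, indexed by $y\in\{-1,1\}^n$, such that $y\notin G|_S$ for $S\in\Sigma_y$.

Let $\sigma_y$ be the conditional expectation of $\mathbf 1_{\Sigma_y}$ given the partition $\mathcal Q_j^n$. These partitions are nested and generate the Borel sets. By martingale convergence, there is $j_0$ such that

$$\sum_y\|\sigma_y-\mathbf 1_{\Sigma_y}\|_{L^1(P^n)}\le(\varepsilon^2/2)^n\qquad\text{for all }j\ge j_0.$$

Fix such a $j$ and any $g\in G$. Let $M$ be the union of the cells of positive probability that are not $\varepsilon$-pure. In each product cell contained in $M^n$, every event $\{g|_S=y\}$ has conditional probability at least $\varepsilon^n$. On $\Sigma_y$, this event never occurs. Hence

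$$(\varepsilon^2/2)^n\ge\sum_y\mathbb E\big[\sigma_y\mathbf 1\{g|_S=y\}\big]\ge\varepsilon^nP^n(\Sigma\cap M^n)\ge\varepsilon^n\big(P(M)^n-(1-\delta_n)\big).$$

Therefore $P(M)\le(1-\delta_n)^{1/n}+\varepsilon/2\le1-\gamma^*+\varepsilon$.

**Part 2.** At a point $z$, only finitely many classes $\mathcal F_{\rm explain}$ can occur, one for each label and output. Let $p(z)$ be half the smallest positive information mass among them, or $1$ if none is informative.

Outer probability $P^*$ is continuous along increasing sequences of arbitrary sets. So there is $p>0$ for which $Z=\{z:p(z)\ge p\}$ has $P^*(Z)>1-\eta$.

For $z\in Z$, apply Part 1 with $\min(\varepsilon,p)$ to each informative class at $z$. This gives $j(z)$ such that all their members satisfy $\operatorname{pure}_{j,\varepsilon}\ge p$ for $j\ge j(z)$. Choose $j$ with

$$P^*\{z\in Z:j(z)\le j\}>1-\eta.$$

Every set of probability at least $\eta$ meets this set, which proves the claim.

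**Part 3.** Obtain $f_l$ by flipping the label of $f$ on

$$D_l=\Big\{x:\ x^{(1)}\in\bigcup_{i=-l^2}^{l^2-1}\big[\tfrac il,\tfrac{i+\beta}l\big)\Big\}.$$

For every measurable $B$, we have $P(B\cap D_l)\to\beta P(B)$. To see this, approximate the product of $\mathbf 1_B$ and the density in $L^1$ by continuous functions of compact support.

In particular, $P(f_l\ne f)\to\beta$. In any fixed cell of positive probability, the conditional frequency of $+1$ under $f_l$ converges to a number in $[\beta,1-\beta]$. For every fixed $j$, it follows that $\operatorname{pure}_{j,\beta/2}(f_l)=0$ for large $l$. Now apply Part 2. ∎

## C Proofs about linear classes

### C.1 Proof of Theorem 5.1

**Upper bound.** Suppose that $r=\dim_AW<\dim_AV$. Choose $h_0,\dots,h_r\in V$ that are independent modulo equality almost everywhere on $A$.

The determinant $\det(h_i(x_j))_{i,j=0}^r$ is nonzero on a subset of $A^{r+1}$ of positive measure. This follows by induction and Fubini's theorem. Whenever the leading minor is nonzero, the determinant is a nontrivial combination of the $h_i$ as a function of the last point.

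For such samples contained in $A^\circ$, Lemma A.1 gives $\dim W|_S\le r<\dim V|_S$. Hence $N\le r+1$.

**Lower bound.** Let $n=N<\infty$. By minimality, there is a Borel set $\Sigma\subseteq(\operatorname{int}\mathcal X)^n$ of positive probability such that, for every $S\in\Sigma$, the restrictions of $W$ and $V$ differ on $S$ and agree on all its proper subsamples.

Fix $S\in\Sigma$. There is a vector $c\in\mathbb R^n$ orthogonal to $W|_S$ but not to $V|_S$. Every such vector has only nonzero coordinates, since otherwise it would distinguish the spaces on a proper subsample. This has two consequences.

First, $V|_S=\mathbb R^n$. Indeed, suppose that $c'\perp V|_S$ and $c'_i\ne0$. Then $c-(c_i/c_i')c'$ is orthogonal to $W|_S$ but not to $V|_S$, and has a zero coordinate.

Second, let $S_{-i}$ denote $S$ without its $i$-th point. Then

$$h\in W,\quad h|_{S_{-i}}=0\quad\Longrightarrow\quad h(x_i)=0.\tag{2}$$

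Let $A_i$ be the set of points $x$ for which replacing $x_i$ by $x$ gives a sample in $\Sigma$. The set $A_i$ depends only on $S_{-i}$. The event that $x_i$ is a density point of $A_i$ is Borel, since densities can be computed along rational radii. By Fubini's theorem and the density theorem, it holds for almost every $S\in\Sigma$. Choose $S$ for which it holds for every $i$, and put $A=\bigcup_iA_i$.

All points of $S$ lie in $A^\circ$, so $\dim_AV\ge\dim V|_S=n$.

Now let $h\in W$ vanish on $S$, and let $x\in A_i$. Applying (2) to the sample in which $x$ replaces $x_i$ gives $h(x)=0$. Thus $h$ vanishes on $A$. It follows that

$$\dim_AW\le\dim W|_S\le n-1<\dim_AV.$$

The minimum in the theorem is therefore at most $N-1$. ∎

### C.2 Proof of Corollary 5.2

**Part 1.** We always have $\dim_AV\le\dim_AW+k$. By Theorem 5.1, informativeness therefore implies $0<\dim_AV<\infty$ for some $A$. Since $\dim_A\mathcal F\le\dim_AV+m$, this is impossible on a nowhere simple class.

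Conversely, given such an $A$, choose $a\in A^\circ$ at which some member of $V$ is nonzero. The explanation $Lg=g(a)$ has $\dim_AW=\dim_AV-1$.

**Part 2.** Let $P(A)>0$. A nonzero polynomial vanishes only on a null set, so the monomials are independent on $A$.

For any $r$, choose $t_1<\dots<t_{r+1}$ such that $A$ meets each slab $t_i<x^{(1)}<t_{i+1}$ in positive measure. Inspecting the slabs from left to right shows that the $r$ functions $\mathbf 1\{x^{(1)}\ge t_i\}$, $i\le r$, are independent on $A$. The same argument applies to $\max(0,x^{(1)}-t_i)$.

**Part 3.** Apply Part 1 to the span of the dictionary. For almost every $S$ and every $g\in\mathcal F_{\rm predict}$, the vector $(f|_T,Lf,g|_S)$ lies in the image of this span under $h\mapsto(h|_T,Lh,h|_S)$. The image has a basis consisting of the images of at most $m+k+n$ dictionary elements. So the vector is attained within $\mathcal F$ when $m+k+n\le M$.

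**Part 4.** On every set of positive probability, $V$ and $W$ have their full dimensions $\binom{D+d}d-1$ and $\binom{D+d}d-1-d$. Apply Theorem 5.1. ∎

## D Proofs about trees of bounded depth

All intervals in this appendix have the form $[a,b)$, $(-\infty,b)$, $[a,\infty)$ or $\mathbb R$. A *column* of a product grid is the union of the cells that share an interval in the first feature.

**Lemma D.1.** *Partition $\mathbb R$ into consecutive intervals $I_i$ with weights $w_i\in\{1,2,4,\dots\}$. If $\sum_i(2w_i-1)\le2^K$, there is a univariate tree whose leaves are the $I_i$, with $I_i$ at depth at most $K-\log_2w_i$.*

*Proof.* In $\{0,\dots,2^K-1\}$, place blocks of lengths $w_i$ from left to right, each starting at the next available multiple of its length. Each block skips at most $w_i-1$ positions, so all blocks fit. They correspond to incomparable nodes of the complete binary tree, in the right order and at the stated depths. Keep the paths to these nodes, contract nodes with one child, and split at the corresponding interval endpoints. ∎

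**Lemma D.2.** *Consider $r\ge1$ distinct cells of a finite product grid in $\mathbb R^d$.*

1. *They are leaves of a tree with $2^{\rm depth}\le4^dr$.*
2. *Suppose that $n$ points lie outside these cells and in distinct columns. If $n+4^dr\le2^K$, some tree of depth at most $K$ has the cells as leaves and separates the points.*

*Proof.* We prove Part 1 by induction on $d$, the case $d=0$ being trivial. Suppose that $s$ columns contain chosen cells, with $r_i$ cells in the $i$-th. By induction, these cells are isolated by a tree in the other features with $w_i=2^{\rm depth}\le4^{d-1}r_i$. Give the column weight $w_i$, and give weight one to each of the at most $s+1$ gaps. Then

$$\sum(2w-1)\le2\cdot4^{d-1}r+1.$$

There is a power of two between this bound and $4^dr$. Apply Lemma D.1 and attach the subtrees.

For Part 2, also cut the gaps into at most $n+s+1$ intervals of weight one, each containing at most one of the points. Each of the $s$ columns contains at most one point as well. The sum is now at most $n+2\cdot4^{d-1}r+1\le n+4^dr$, so Lemma D.1 applies again. ∎

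### Proof of Theorem 5.3

**Part 1.** Extend $L$ linearly to $\mathcal T_\infty$ and put $\Lambda h=(h|_T,Lh)$. Trees can interpolate any values at distinct points. So by Corollary 5.2, almost every $S$ satisfies $(\ker\Lambda)|_S=\mathbb R^n$. Fix such an $S$ with distinct first coordinates.

Subtracting elements of $\ker\Lambda$ shows that $\Lambda(\mathcal T_\infty)$ is spanned by the images of finitely many trees that vanish on $S$. Take a product grid on whose cells these trees are constant, and which places the sample points in distinct columns. Each of the trees is a combination of indicators of cells disjoint from $S$. Hence there are $r\le m+k$ such cells $C_1,\dots,C_r$ for which the vectors $\Lambda\mathbf 1_{C_i}$ span $\Lambda(\mathcal T_\infty)$.

If $n\le2^K-4^d(m+k)$, take the tree from Lemma D.2(2). Assign any desired values to the leaves containing sample points, and zero to all other leaves. Call this function $h$. Choose coefficients $c_i$ with

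$$\sum_ic_i\Lambda\mathbf 1_{C_i}=\Lambda f-\Lambda h.$$

Then $h+\sum_ic_i\mathbf 1_{C_i}$ belongs to $\mathcal F_{\rm explain}$ and has the desired values on $S$.

**Part 2.** For $l=1,\dots,k$, put $a_l=(l,\dots,l)$ and

$$L_lg=\lim_{s\downarrow0}\sum_{\sigma\in\{-1,1\}^d}\sigma_1\cdots\sigma_d\,g(a_l+s\sigma).$$

For the indicator of a box, this is a product of univariate jumps. It is nonzero only if $l$ is an endpoint of every side of the box. Let $f$ be the indicator of $\bigcup_l(a_l+[0,\frac12)^d)$. Then $L_lf=1$ for all $l$, and $f\in\mathcal T_K$ by Lemma D.2(1).

Let $g\in\mathcal F_{\rm explain}$, and embed its tree in the complete binary tree of depth $K$. For each $l$, some path contains $d$ splits with threshold $l$. The first of them, $v_l$, has depth at most $K-d$. The nodes $v_l$ are distinct because their thresholds differ.

From $v_l$, take one left step and then right steps until reaching a node $w_l$ at depth $K-d+1$. The $w_l$ are distinct, since the last left step on the path to $w_l$ identifies $v_l$. Together they have $k2^{d-1}$ descendants at depth $K$.

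A point in $(k,\infty)^d$ never turns left at any $v_l$. So the leaves reached by such points have disjoint nonempty sets of descendants at depth $K$, none of which lies below a $w_l$. Hence $g$ takes at most $2^K-k2^{d-1}$ values on $(k,\infty)^d$.

Put $n=2^K-k2^{d-1}+1\le2^K-1$. Splitting on the first feature, $\mathcal F_{\rm predict}$ realizes $n$ distinct values on almost every sample. With positive probability, the sample lies in $(k,\infty)^d$. Thus $N\le n$.

**Part 3, lower bound.** Put

$$\Lambda g=\big(\mathbb Eg(X),\Phi^g(z_1),\dots,\Phi^g(z_m)\big)\in\mathbb R^{1+md}.$$

By (1), $\Lambda g=\Lambda f$ implies that both the predictions and the explanations agree. Let $e_{a,j}$ be the unit vector for the entry $\Phi_j(z_a)$.

Almost surely, the points of $S\cup T$ have distinct first coordinates. Choose disjoint bounded intervals $I_0$ and $I_{a,j}$, for $1\le a\le m$ and $2\le j\le d$, whose closures avoid these coordinates. For small $s>0$ and all $a,j$, put $J_{a,j}=[z_a^{(j)},z_a^{(j)}+s)$. Define

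$$B_0=\{x^{(1)}\in I_0\},\qquad B_{a,1}=\{x^{(1)}\in J_{a,1}\},\qquad B_{a,j}=\{x^{(1)}\in I_{a,j},\ x^{(j)}\in J_{a,j}\}\quad(j\ge2).$$

Write $p_{a,j}=P(X^{(1)}\in I_{a,j})>0$. For $j\ge2$, the game of $\mathbf 1_{B_{a,j}}$ at $z_a$ converges, as $s\downarrow0$, to $v(J)=p_{a,j}\mathbf 1\{j\in J,\,1\notin J\}$. The game of $\mathbf 1_{B_{a,1}}$ at $z_a$ converges to $v(J)=\mathbf 1\{1\in J\}$. At every other explained point, both games converge to zero. Therefore

$$\Lambda\mathbf 1_{B_{a,1}}\to e_{a,1},\qquad\Lambda\mathbf 1_{B_{a,j}}\to\tfrac12p_{a,j}(e_{a,j}-e_{a,1}).$$

The vector $\Lambda\mathbf 1_{B_0}$ has a positive first entry and does not depend on $s$. So for small $s$, these $md+1$ vectors form a basis. Moreover, the boxes occupy disjoint intervals of the first feature, none of which contains a sample coordinate.

Of these intervals, $m+1$ need no further split and receive weight one. The other $m(d-1)$ need depth two and receive weight four. Cut the rest of the line into at most $n+md+2$ intervals of weight one that separate the sample. Then

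$$\sum(2w-1)\le(m+1)+7m(d-1)+n+md+2\le n+8md.$$

If $n\le2^K-8md$, Lemma D.1 gives a tree of depth at most $K$ that has all the boxes as leaves and separates the sample. Assign leaf values as in Part 1.

**Part 3, upper bound.** Let $m=1$ and $n=2^K-1$. For almost every $S$, the class $\mathcal F_{\rm predict}$ realizes the values $y_i=M+i$ for any $M>|f(z_1)|$. Any $g\in\mathcal F_{\rm predict}$ that does so has exactly one of $z_1,x_1,\dots,x_n$ in each leaf.

The leaf of $z_1$ is a box that omits $x_1$. It therefore omits the orthant $O$ with apex $x_1$ that points away from $z_1$. Outside that leaf we have $g\ge M$, so

$$\mathbb Eg(X)\ge M\,P(O)-|f(z_1)|.$$

Since $P(O)>0$, this exceeds $\mathbb Ef(X)$ for large $M$. By (1), no such $g$ belongs to $\mathcal F_{\rm explain}$. ∎

## E Proofs about bounded scores and anchors

### E.1 Proof of Theorem 6.1

Let $\mathcal A$ be the space of trees, of bounded continuous functions or of bounded differentiable functions. Each space contains the constants and is closed under products. Each also contains *cutoffs*: functions with values in $[0,1]$ that equal one near a given interior point and vanish outside a given ball around it.

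**Lemma E.1.** *Let $g\in\mathcal A$ satisfy $|g|\le1$, and $|g|\le1-\eta$ on an open set $O\subseteq\operatorname{int}\mathcal X$, where $\eta>0$. Let $\Lambda:\mathcal A\to\mathbb R^q$ be linear. There is a countable set $Z$ with the following property. For all distinct $x_1,\dots,x_n\in O\setminus Z$ and all $y\in[-1,1]^n$, some $\tilde g\in\mathcal A$ satisfies*

$$|\tilde g|\le1,\qquad\Lambda\tilde g=\Lambda g,\qquad\tilde g(x_i)=y_i\ \text{ for all }i.$$

*Proof.* Let $H$ be the space of functions in $\mathcal A$ that vanish outside $O$. Let $\mathcal L$ be the finite-dimensional space of functionals on $H$ spanned by the coordinates of $\Lambda$. For a finite set $Y$, let $H(Y,r)$ consist of the members of $H$ that vanish within distance $r$ of $Y$.

*The exceptional set.* Call $\ell\in\mathcal L$ *bounded off $Y$* if it is bounded for the supremum norm on every $H(Y,r)$ with $r>0$. This property persists when $Y$ is enlarged. So the functionals that are bounded off some finite set form a subspace $\mathcal L_1$. By choosing a basis, we find one finite set $Z_1$ that works for all of $\mathcal L_1$.

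For $\ell\in\mathcal L_1$ and $x\in O\setminus Z_1$, define

$$\alpha_\ell(x)=\lim_{r\downarrow0}\ \sup\{|\ell(h)|:h\in H,\ |h|\le1,\ h=0\text{ outside }B_r(x)\}.$$

Take finitely many points at distance greater than $r$ from $Z_1$. Adding functions with small disjoint supports and suitable signs shows that the sum of $\alpha_\ell$ over these points is at most the norm of $\ell$ on $H(Z_1,r)$. Hence $\alpha_\ell$ is positive at only countably many points.

Let $Z$ consist of $Z_1$ and these points, for $\ell$ ranging over a basis of $\mathcal L_1$. By the triangle inequality, $\alpha_\ell=0$ on $O\setminus Z$ for all $\ell\in\mathcal L_1$.

*Interpolation.* Fix $S=(x_1,\dots,x_n)$ and $y$ as in the statement. Consider the convex set

$$\mathcal C=\{h\in H:|g+h|\le1,\ (g+h)|_S=y\}.$$

For small $r$, the balls $B_r(x_i)$ are disjoint and contained in $O$. With cutoffs $\chi_{i,r}$ for these balls, the function $s_r=\sum_i\chi_{i,r}(y_i-g)$ lies in $\mathcal C$.

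Suppose that $0\notin\Lambda(\mathcal C)$. In finite dimensions, a point can be properly separated from any nonempty convex set that does not contain it (Rockafellar, 1970, Theorem 11.3). So there is $\ell\in\mathcal L$ with $\ell\ge0$ on $\mathcal C$ and $\ell(h^*)>0$ for some $h^*\in\mathcal C$.

If $h\in H(S,r)$ and $|h|\le\eta$, then $s_r\pm h\in\mathcal C$. Therefore

$$|\ell(h)|\le\ell(s_r).\tag{3}$$

Thus $\ell$ is bounded off $S$ and belongs to $\mathcal L_1$. It follows that $\alpha_\ell(x_i)=0$ for all $i$, and so $\ell(s_r)\to0$ as $r\downarrow0$. The spaces $H(S,r)$ increase as $r$ decreases. By (3), $\ell$ therefore vanishes on every member of $H$ that is zero near $S$. In particular,

$$\ell(h^*)=\sum_i\ell(\chi_{i,r}h^*)\longrightarrow0,$$

a contradiction. Hence some $h\in\mathcal C$ has $\Lambda h=0$, and we take $\tilde g=g+h$. ∎

In the rest of the proof, put $\Lambda h=(h|_T,Lh)$.

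**Part 1.** The class $\mathcal F_{\rm predict}$ attains every value in $[-1,1]$ at each interior point outside $T$. So saturation implies $N=1$.

For the converse, note that $G=\mathcal F_{\rm explain}$ is convex. Let $U$ be the open set of interior points that have a neighborhood on which $\sup|g|<1$ for some $g\in G$.

Suppose first that $P(U)<1$, and put $B=\operatorname{int}\mathcal X\setminus U$. Every $g\in G$ satisfies $|g|=1$ at its continuity points in $B$, and hence almost everywhere on $B$. Applying this to $f$, $g$ and $(f+g)/2$ gives $g=f$ almost everywhere on $B$. Choose $b\in\{-1,1\}$ such that $A=B\cap\{f=b\}$ has positive probability. By Lemma A.1, every $g\in G$ equals $b$ on $A^\circ$. The explanation saturates.

Suppose now that $P(U)=1$. Exhaust $U$ by increasing open sets $O_j$ whose closures are compact subsets of $U$. Cover each closure by finitely many of the neighborhoods defining $U$, and average the corresponding functions. This gives $g_j\in G$ with $\sup_{O_j}|g_j|<1$. Lemma E.1 supplies countable sets $Z_j$.

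Almost every sample consists of distinct points, lies in some $O_j$, and avoids $\bigcup_jZ_j$. For such samples, $G|_S=[-1,1]^n$. The explanation is uninformative.

**Part 2.** Write $f(x)=\sum_jf_j(x^{(j)})$. We have $\sum_j\max f_j<1$ and $\sum_j\min f_j>-1$. So we can choose $a_j<\min f_j$ and $b_j>\max f_j$ with $\sum_ja_j=-1$ and $\sum_jb_j=1$. Every $y_i\in[-1,1]$ is then a sum of numbers $y_{ij}\in[a_j,b_j]$.

Apply Lemma E.1 to univariate trees, with $O=\mathbb R$, the range rescaled to $[a_j,b_j]$, and $\Lambda$ restricted to functions of feature $j$. For almost every sample and all target values, this gives a tree $\tilde f_j$ with values in $[a_j,b_j]$ such that

$$\Lambda\tilde f_j=\Lambda f_j,\qquad\tilde f_j(x_i^{(j)})=y_{ij}.$$

The sum of these trees lies in $\mathcal F_{\rm explain}$ and takes the values $y_i$ on the sample.

**Part 3.** Suppose that $f\equiv b\in\{-1,1\}$. By (1), every $g\in\mathcal F_{\rm explain}$ has mean $b$. All nonempty leaves have positive probability, so $g\equiv b$ and the explanation saturates.

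For any other tree, $|\mathbb Ef(X)|<1$. Let

$$D_s=\bigcup_{a,j}\{x:z_a^{(j)}\le x^{(j)}<z_a^{(j)}+s\}.$$

Define $g_s=f$ on $D_s$ and $g_s=\mathbb E[f(X)\mid X\notin D_s]$ elsewhere. This tree has the same mean as $f$. For nonempty $J$, the value $v(J)$ at $z_a$ evaluates the function only on $D_s$. Hence $g_s\in\mathcal F_{\rm explain}$.

As $s\downarrow0$, we have $P(D_s)\to0$, and eventually $|g_s|<1$ outside $D_s$. So the explanation does not saturate, and Part 1 applies. ∎

### E.2 Proof of Theorem 6.2

Changing the boxes on null sets does not affect the constraints. We may thus assume that they are half-open, so that each atom is a union of cells of a finite grid. A function in $\mathcal F_{\rm predict}$ lies in $\mathcal F_{\rm explain}$ exactly when its conditional frequencies of label $+1$ on the atoms form a point of $\Pi$.

Suppose that $t_C$ is identically $0$ or identically $1$ on $\Pi$. Then all consistent trees have one and the same label almost everywhere on $C$. By Lemma A.1 applied to their label functions, they have that label on all of $C^\circ$. Hence $N=1$.

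Otherwise, for each atom $C$, the polytope contains a point with $t_C>0$ and a point with $t_C<1$. Averaging all these points gives $t\in\Pi$ with $0<t_C<1$ for every $C$.

Take a sample of distinct points outside $T$ and any desired scores on it. Surround the points of $S\cup T$ by disjoint half-open cubes of total probability less than

$$\min_C P(C)\min(t_C,1-t_C).$$

Assign the desired scores on the cubes around $S$, and the predictions of $f$ on those around $T$. On the rest of each atom $C$, assign $+1$ where $x^{(1)}<s_C$ and $-1$ elsewhere.

The probability of label $+1$ within $C$ is continuous in $s_C$. By the choice of the cubes, its limits as $s_C\to-\infty$ and $s_C\to+\infty$ lie strictly below and strictly above $t_CP(C)$, respectively. Choose $s_C$ so that it equals $t_CP(C)$.

The resulting function is constant on the cells of a finite grid, so it is a tree. It belongs to $\mathcal F_{\rm explain}$ and has the desired scores on $S$. Thus $N=\infty$. ∎
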